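# How Many Fibers Can Blind Spherical Deconvolution Resolve? A Sharp Generic Threshold and Convex Recovery of Random Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Response function groups allow each fiber population in a diffusion MRI voxel to have its own response, which makes spherical deconvolution a blind problem. We determine how many fibers can then be resolved. The voxel contains unknown isotropic tissue and $k$ fibers with arbitrary axially symmetric responses. The data are the exact spherical harmonic coefficients up to an even degree $L$ on $m$ shells. Let

$$N=\min(m,k)\sum_{\ell=2,4,\dots,L}(2\ell+1-k)_+ .$$

For almost all directions and responses, the directions are unique if $N>2k$, are determined up to finitely many choices if $N=2k$, and can be moved continuously without changing the data if $N<2k$. There are no exceptional values of $(L,k,m)$. For fixed $m$ the threshold is $k=2L-4\sqrt{2L/m}+O(1)$. At $L=8$ it is seven fibers for one shell and eleven for three.

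Two further theorems remove the genericity of the responses. If $L\ge 8k$, almost every set of directions is identified simultaneously for all responses with nonzero coefficients of degree $L$. If the directions are independent and uniform and $k\log L/L$ is small, then with high probability a nonnegative $\ell_1$ program recovers them for all nonnegative mixtures of prolate tensors. This recovery is exact without noise and stable with noise.

**Index Terms:** Diffusion MRI; blind spherical deconvolution; response function group; identifiability; sparse recovery

## I. Introduction

Disease may damage one white matter tract while sparing another that crosses it. Measuring such a change with diffusion magnetic resonance imaging (DMRI) requires a model in which the fibers of a single voxel can differ in their diffusion properties.

Spherical deconvolution [2], including its multi-tissue form [3], assigns the same response function (RF) to every fiber. A wrong RF can create false fiber directions [4]. Yap, Zhang, and Shen [1] replace the single RF by a response function group (RFG) attached to each candidate direction. They select a few groups with an $\ell_0$ penalty, so each selected fiber chooses its own response. They liken this to blind deconvolution.

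The analysis in [1] concerns convergence of the solver to a local minimizer. It leaves open whether the sparsest explanation of the signal is the true one. A flexible response can absorb evidence about direction, and every additional harmonic degree or shell brings $k$ additional unknowns.

We study this question when the RFG is arbitrarily rich, so that only axial symmetry is known. A uniqueness result in this setting excludes competing explanations from every RFG and every grid of directions.

## II. Related Works

Fiber-specific kernels are estimated numerically in [1], [5]. When the RF is known, deconvolution reduces to finding point masses on the sphere from their moments, for which algebraic [6], [7] and convex [8] guarantees exist. These guarantees use the fact that a point has the same weight in every harmonic degree. In the blind problem its weights in different degrees are unrelated.

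A zonal harmonic of degree $\ell$ corresponds to the $\ell$th power of a binary quadratic form. For a single degree, Lundqvist et al. [9] compute the dimension of the set of sums of $k$ such powers. Their result limits generic uniqueness from degree $L$ alone to $k\le(2L+1)/3$. Generic uniqueness for sums of powers of quadratics in a single degree is studied in [10]. Classical Wronskian bounds, reviewed by Reznick [11], give uniqueness for every configuration once $L$ is of order $k^2$.

Simultaneous decompositions in several degrees are studied in [12], [13]. There, complete homogeneous polynomials are observed. A DMRI shell supplies only their harmonic parts.

Our proofs borrow several ideas. Specializing quadratics to squares comes from [9]. Deducing uniqueness from a contact locus is due to Chiantini and Ciliberto [14]. Interpolating certificates with random signs follow [15], and passing from random to fixed signs is in the spirit of [16].

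## III. Contributions

1. We find the generic identifiability threshold for every band limit, number of shells, and number of fibers (Theorem 1). Combining degrees asymptotically triples the number of fibers that one degree on one shell can identify, although the responses impose no relation between degrees.
2. We show that a band limit linear in $k$ suffices for almost all directions, uniformly over responses with nonzero top coefficients (Theorem 2). The linear order is optimal.
3. For random directions and top coefficients of a common sign, we give a stable convex recovery method that works within a logarithmic factor of the threshold (Theorem 3). It needs neither an RF nor the value of $k$.

## IV. Proposed Approach

### A. Signal Model

Let $\mathbb P$ be the unit sphere with antipodal points identified, and let $d$ be its angular distance. On shell $s\in\{1,\dots,m\}$ the signal is

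$$S_s(\hat g)=c_s+\sum_{i=1}^k R_{is}(v_i\cdot\hat g),\qquad R_{is}=\sum_{\ell\text{ even}}a_{i\ell s}P_\ell . \tag{1}$$

Here $v_i\in\mathbb P$ is a fiber direction and $P_\ell$ is the Legendre polynomial. The unknown constant $c_s$ collects gray matter and cerebrospinal fluid. The profiles $R_{is}$ are arbitrary, so they may include restricted diffusion and axially symmetric dispersion.

Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$, which has dimension $2\ell+1$. Let $Z_\ell(v)\in H_\ell$ be the function $\hat g\mapsto P_\ell(v\cdot\hat g)$. We scale the $L^2$ inner product so that

$$\langle h,Z_\ell(v)\rangle=h(v),\qquad \|Z_\ell(v)\|=1 .$$

Degree zero is absorbed by $c_s$. For an even band limit $L\ge2$, the data are therefore

$$y_{\ell s}=\sum_{i=1}^k a_{i\ell s}Z_\ell(v_i),\qquad \ell=2,4,\dots,L,\quad s=1,\dots,m. \tag{2}$$

We call a pair $(\ell,s)$ a *channel*.

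### B. Identifiability

A *decomposition* of the data is any choice of $k$ directions and real coefficients satisfying (2). Repeated directions and zero coefficients are allowed, so explanations with fewer fibers are included.

The directions are *identifiable* if every decomposition has the direction set $\{v_1,\dots,v_k\}$. In that case, minimizing the number of active groups subject to an exact fit returns the true directions. "Almost every" refers to the uniform measure on directions and Lebesgue measure on coefficients.

### C. Response Function Groups

The white matter profiles in [1] have the form

$$R_{is}(t)=\sum_{j=1}^K f_{ij}\exp\!\big(-b_s[\lambda_{\perp j}+(\lambda_{\parallel j}-\lambda_{\perp j})t^2]\big),\qquad f_{ij}\ge0,\quad \lambda_{\parallel j}>\lambda_{\perp j}, \tag{3}$$

with $0<b_1<\dots<b_m$. Lemma 2 in the appendix records two properties of these profiles. First, every nonzero profile has $(-1)^{\ell/2}a_{i\ell s}>0$. Second, a sufficiently rich finite RFG produces an open set of coefficient arrays, even when the axial diffusivity is fixed.

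### D. Estimation

For computation we retain one channel of degree $L$. For a measure $\mu$ on $\mathbb P$, put $\mathcal A\mu=\int Z_L(v)\,d\mu(v)$. Given a measurement $y$ of $(-1)^{L/2}y_{Ls}$, we solve

$$\min_{\mu\ge0}\ \mu(\mathbb P)\qquad\text{subject to}\qquad\|\mathcal A\mu-y\|\le\varepsilon . \tag{4}$$

One motivation for $\ell_0$ penalties in [1], [17] is that volume fractions have a fixed sum, which defeats an $\ell_1$ penalty. This objection does not apply to (4), because degree zero is not fitted.

## V. Theoretical Results

### A. The Generic Threshold

**Theorem 1.** *Let $L\ge2$ be even, let $k,m\ge1$, and put*

$$N=\min(m,k)\sum_{\ell=2,4,\dots,L}(2\ell+1-k)_+ . \tag{5}$$

*For almost every $(v,a)$ the following hold.*

  *i. If $N>2k$, the directions are identifiable.*

  *ii. If $N=2k$, the decompositions have only finitely many direction sets.*

  *iii. If $N<2k$, there is a curve of decompositions through $(v,a)$ along which the directions move.*

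Let $k^*$ be the largest $k$ with $N>2k$. The ratio $N/k$ decreases strictly in $k$ while it is positive. Hence (i) applies to every $k\le k^*$, and (ii) can occur only at $k^*+1$.

**Table I.** Values of $k^*$. A dagger indicates that (ii) applies at $k^*+1$.

| Shells | $L=2$ | $L=4$ | $L=6$ | $L=8$ | $L=10$ | $L=12$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 3 | 5 | 7 | 10 | 12 |
| 2 | 2 | 4 | 7 | 9† | 12 | 15 |
| 3 | 2† | 5 | 8 | 11 | 14 | 17 |

With $e=2L+1-k\ge1$, the sum in (5) equals $e^2/8+O(e)$. For fixed $m$ this gives

$$k^*=2L-4\sqrt{2L/m}+O(1).$$

No number of shells raises $k^*$ above $2L-2$.

### B. Uniqueness for All Responses

Identical responses, or responses from a small RFG, may lie in the null set excluded by Theorem 1. The next theorem covers them.

**Theorem 2.** *Let $L\ge8k$ be even. For almost every $(v_1,\dots,v_k)$, and simultaneously for all nonzero real $a_1,\dots,a_k$, the harmonic $\sum_i a_iZ_L(v_i)$ has no other representation as a real combination of at most $k$ harmonics $Z_L(w)$.*

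### C. Convex Recovery

Let $B_i$ be the cap of radius $1/L$ around $v_i$, and put $\omega(x)=\min\{1,\ L^2\min_i d(x,v_i)^2\}$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $L\ge2$ be even and let $v_1,\dots,v_k$ be independent and uniform. With probability at least $1-C\sqrt{k\log L/L}$, the following holds simultaneously for all $\mu_0=\sum_i a_i\delta_{v_i}$ with $a_i>0$, all $y\in H_L$, and all $\varepsilon\ge\|y-\mathcal A\mu_0\|$. Every minimizer $\mu$ of (4) satisfies*

$$\int\omega\,d\mu\le48\sqrt k\,\varepsilon,\qquad \max_i|\mu(B_i)-a_i|\le71\sqrt k\,\varepsilon . \tag{6}$$

*In particular, $\mu=\mu_0$ when $\varepsilon=0$. The bounds (6) also hold when (4) is restricted to a grid of covering radius $\eta$, provided that $\varepsilon\ge\|y-\mathcal A\mu_0\|+L\eta\sum_i a_i$.*

Such a grid needs $O(\eta^{-2})$ points. On it, (4) is a second-order cone program of size polynomial in $L$ and $1/\eta$. The theorem applies to all nonzero profiles (3), however unequal their volume fractions and diffusivities.

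## VI. Discussion

Once the directions are known, the remaining estimation is linear. In Theorems 2 and 3 the harmonics $Z_L(v_i)$ are independent, so exact data determine $a_{iLs}$ on every shell. If the degree-$L$ coefficients of the $K$ RFs form an $m\times K$ matrix of full column rank, they determine all $f_{ij}$. Subtraction then gives the isotropic signal on each shell. Without a restriction on the responses, that signal cannot be separated from the constant terms of the fiber profiles.

Some assumption on the directions is necessary at the threshold of Theorem 1. For the coplanar axes $u_j$ at angles $j\pi/(2k)$, Fourier expansion along the equator gives $\sum_{j=0}^{2k-1}(-1)^jZ_\ell(u_j)=0$ for every even $\ell<2k$. Uniqueness for every configuration therefore requires $L\ge2k$.

We do not prove that a linear band limit suffices for every configuration. We also do not count the decompositions when $N=2k$, or remove the logarithm from Theorem 3.

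The results take harmonic coefficients as their input. At a fixed diffusion weighting, the coefficients of (3) decay quickly with the degree. Table I is thus a limit on information, and noise or aliasing will lower the number of fibers resolved in practice.

## VII. Conclusion

With fiber-specific unknown responses and a fixed number of shells, harmonics up to degree $L$ identify asymptotically $2L$ fibers in a generic voxel, and no more. The transition is given by (5). For random directions and nonnegative mixtures of prolate tensors, a convex program recovers a number of fibers of order $L/\log L$.

## Appendix

We first translate harmonics into polynomials of one variable. Lemma 1 solves the interpolation problem behind Theorem 1. The proofs of the three theorems follow, and Lemma 2 connects them to the profiles (3).

We use standard facts about semialgebraic sets [18]. Such a set is null exactly when it has less than full dimension. Closures and semialgebraic images do not increase dimension. A set of dimension $D$ is locally a $D$-dimensional smooth submanifold outside a subset of smaller dimension.

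### A. A Polynomial Model

For $v\in\mathbb C^3$, put

$$q_v(z)=v\cdot\big(1-z^2,\ \mathrm i(1+z^2),\ 2z\big).$$

This identifies $\mathbb C^3$ with the polynomials of degree at most two. The vector in parentheses parametrizes the null conic $\{\nu\cdot\nu=0\}$. Consequently, for any linear functional $\varphi$ on polynomials of degree at most $2\ell$, the homogeneous polynomial

$$h(v)=\varphi(q_v^\ell) \tag{7}$$

is harmonic. The powers $(z-t)^{2\ell}$ span the domain of $\varphi$, so $\varphi\mapsto h$ is injective. By dimension, it is an isomorphism onto $H_\ell\otimes\mathbb C$. Its transpose sends $Z_\ell(v)$ to $q_v^\ell$ for real unit vectors $v$.

The harmonics $Z_\ell(v)$ span $H_\ell$. Hence $k$ of them span a space of dimension $\min(k,2\ell+1)$ for almost all directions. Distinct axes give nonproportional harmonics when $\ell\ge2$, since $|P_\ell(t)|<1$ for $|t|<1$.

### B. The Interpolation Lemma

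Assume $m\le k$. Call a channel $\beta=(\ell,s)$ *active* if $e_\beta=2\ell+1-k$ is positive. Let there be $n$ active channels, so that $N=\sum_\beta e_\beta$.

Let $\Psi$ map $x=(v,a)\in\mathbb P^k\times\mathbb R^{kn}$ to the data (2) in the active channels. The orthogonal complement of the image of $d\Psi_x$ is the space $\Lambda(x)$ of tuples $(h_\beta)$, with $h_\beta\in H_{\ell_\beta}$, such that

$$h_\beta(v_i)=0\quad\text{for all }i,\beta,\qquad\quad \sum_\beta a_{i\beta}\nabla h_\beta(v_i)=0\quad\text{for all }i. \tag{8}$$

**Lemma 1.** *Suppose either that $N=2k$, or that $N>2k$ and $m<k$. For almost every $x$:*

  *a. The $k(n+2)$ conditions (8) are independent. Equivalently, $d\Psi_x$ is injective.*

  *b. If $N>2k$, then for each $i$ the gradients at $v_i$ of the components of elements of $\Lambda(x)$ span the tangent plane.*

**Proof.** *Step 1: Reduction to one complex example.* Regard the $h_\beta$ as homogeneous polynomials, and allow $v_i\in\mathbb C^3\setminus\{0\}$ and complex $a$. By Euler's identity, the gradient of a form vanishing at $v_i$ lies in the two-dimensional annihilator of $v_i$. Thus (8) has rank at most $k(n+2)$.

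Attaining this rank is a Zariski-open condition. Where it is attained, $\Lambda(x)$ is a vector bundle, and (b) is also Zariski-open. Both properties are invariant under $v_i\mapsto cv_i$, $a_{i\beta}\mapsto c^{1-\ell_\beta}a_{i\beta}$. A nonzero complex polynomial vanishes on only a null set of real points. It therefore suffices to find one complex example. By symmetry among the fibers, the example needs to satisfy (b) only for $i=k$.

*Step 2: Specialization to the null conic.* Use the projective coordinates $(t,u)$ given by $q_v=(z-t)^2+u$. Put $p(t)=\varphi((z-t)^{2\ell})$, which is an arbitrary polynomial of degree at most $2\ell$. Then (7) becomes

$$h(t,u)=p(t)+\frac{u\,p''(t)}{2(2\ell-1)}+O(u^2).$$

Place $v_i$ at $(t_i,0)$, with distinct $t_i$, and let $\Pi(t)=\prod_i(t-t_i)$. The value conditions in (8) are independent. They say that $p_\beta=\Pi g_\beta$ with $\deg g_\beta<e_\beta$. The gradient of $h_\beta$ at $v_i$, divided by $\Pi'(t_i)$, is then

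$$\Gamma_{i\beta}=\left(g_\beta(t_i),\ \frac{g_\beta'(t_i)+\sigma_ig_\beta(t_i)}{2\ell_\beta-1}\right),\qquad \sigma_i=\sum_{j\ne i}\frac1{t_i-t_j}. \tag{9}$$

For (a), we must choose $a$ so that the map $(g_\beta)\mapsto(\sum_\beta a_{i\beta}\Gamma_{i\beta})_i$ is onto $\mathbb C^{2k}$.

*Step 3: Assigning fibers to channels.* Number the active channels shell by shell, with decreasing degree inside each shell. If some $e_\beta=1$, then at least two degrees are active, since otherwise $N=m<2k$. It follows that any two consecutive channels include at most one with $e_\beta=1$. The same is true of the first three channels.

We also need to know when $n\le2$ can occur with $N>2k$ and $m<k$. The lowest active degree has $e_\beta\le4$. If it is the only active degree, the inequalities force $(m,k,e_\beta)=(2,3,4)$, and hence $L=3$, which is impossible. So $n=2$ and $m=1$. If $k$ is also even, then $(e_1,e_2)$ is $(5,1)$ or $(7,3)$, with $k=2L-4$ or $k=2L-6$ respectively. Only $(L,k)=(4,2)$ satisfies $N>2k$.

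A *slot* is a set of one, two, or three channels, and it holds at most one fiber. That fiber receives $a_{i\beta}=1$ in the channels of the slot and $a_{i\beta}=0$ elsewhere. Slots with one channel are *private*, and the others are *shared*. Create slots as follows.

1. *$k$ odd, $N=2k$.* All $e_\beta$ are even. Give each channel $e_\beta/2$ private slots.
2. *$k$ odd, $N>2k$.* Do the same, but replace one private slot from each of channels 1 and 2 by a single shared slot $\{1,2\}$. There are $N/2-1\ge k$ slots.
3. *$k$ even, $N=2k$.* All $e_\beta$ are odd, so $n$ is even. Give each channel $(e_\beta-1)/2$ private slots, and add $\{1,2\},\{3,4\},\dots$. There are $k$ slots.
4. *$k$ even, $N>2k$, $n\ge3$.* Use the private slots of case 3, and add $\{1,2,3\},\{4,5\},\{6,7\},\dots$. There are $\lfloor(N-1)/2\rfloor\ge k$ slots.
5. *$(L,k,m)=(4,2,1)$.* Here $(e_1,e_2)=(7,3)$. Use one private slot in channel 1 and the shared slot $\{1,2\}$.

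Distribute the fibers among the slots. When $N>2k$, put fiber $k$ in the first shared slot.

*Step 4: Interpolation.* Let $I_\beta$ be the set of private fibers of channel $\beta$. Since $2|I_\beta|\le e_\beta$, Hermite interpolation lets us prescribe $\Gamma_{j\beta}$ arbitrarily for all $j\in I_\beta$. These values are unchanged if we add to $g_\beta$ a polynomial

$$r(t)\prod_{j\in I_\beta}(t-t_j)^2,\qquad \deg r<e_\beta-2|I_\beta| . \tag{10}$$

Each channel serves at most one shared fiber $i$, and in that case $e_\beta-2|I_\beta|\ge1$. Let $E_\beta\subseteq\mathbb C^2$ be the space of values $\Gamma_{i\beta}$ produced by (10). If $e_\beta-2|I_\beta|\ge2$, then $E_\beta=\mathbb C^2$. Otherwise $E_\beta$ is the line of slope

$$\frac1{2\ell_\beta-1}\left(\sum_{j\ne i}\frac1{t_i-t_j}+\sum_{j\in I_\beta}\frac2{t_i-t_j}\right).$$

Suppose two channels $\beta,\beta'$ of one slot both give lines. They do not both have $e=1$, so we may assume that some $j$ lies in $I_\beta$, and hence not in $I_{\beta'}$. The coefficients of $1/(t_i-t_j)$ in the two slopes are $3/(2\ell_\beta-1)$ and $1/(2\ell_{\beta'}-1)$. Equality would give $\ell_\beta=3\ell_{\beta'}-1$, which is impossible for even degrees. The two lines are therefore distinct for generic $t_1,\dots,t_k$.

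Thus the spaces $E_\beta$ of each occupied shared slot span $\mathbb C^2$. We first prescribe the values at the private fibers, and then correct each shared fiber independently using (10). This proves (a).

For (b), consider fiber $k$. In cases 2 and 5 we have $E_1=E_2=\mathbb C^2$. Polynomials (10) in these two channels give an element of $\Lambda(x)$ with $\Gamma_{k1}=-\Gamma_{k2}$ equal to any prescribed vector. In case 4, choose pairwise nonparallel vectors in $E_1,E_2,E_3$. They can be scaled by nonzero factors so that their sum is zero. The corresponding polynomials (10) give an element of $\Lambda(x)$ whose gradients at $v_k$ span $\mathbb C^2$. ∎

### C. Proof of Theorem 1

*Part (iii).* Consider the map from $(v,a)$ to all the data (2). Near almost every point it has constant rank, and $U_\ell=\operatorname{span}_iZ_\ell(v_i)$ has codimension $(2\ell+1-k)_+$ in $H_\ell$. A velocity $(\xi_1,\dots,\xi_k)$ of the directions extends to a kernel vector of the differential exactly when

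$$\sum_i a_{i\ell s}\,\partial_{\xi_i}Z_\ell(v_i)\in U_\ell\qquad\text{for all }\ell,s .$$

For each $\ell$, the $m$ vectors $(a_{i\ell s})_i\in\mathbb R^k$ span at most $\min(m,k)$ dimensions. So there are at most $N$ independent conditions on the $2k$ coordinates of $\xi$. If $N<2k$, a solution $\xi\ne0$ exists. The constant rank theorem gives a curve of decompositions with this velocity.

*Reduction for (i) and (ii).* Discarding data can only enlarge the collection of possible direction sets. We may therefore assume $m\le k$ and retain only the active channels.

We use the trisecant lemma [14a, Proposition 2.6]: if $X$ is an irreducible variety spanning $\mathbb{CP}^r$ and $k\le r-\dim X$, then the span of $k$ general points of $X$ meets $X$ only in those points.

If $N>2k$, then the sum in (5) is at least three, so $k\le2L-2$. Apply the lemma to the surface $\{[q^L]\}\subset\mathbb{CP}^{2L}$. For almost every real $v$ we obtain

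$$Z_L(w)\in\operatorname{span}_iZ_L(v_i)\quad\Longrightarrow\quad w\in\{v_1,\dots,v_k\}. \tag{11}$$

If $m=k$, the matrix $(a_{iLs})$ is almost always invertible. The data of degree $L$ then span the $k$-dimensional space $U_L$. Every decomposition has this same span, so (11) proves (i) in this case. In all remaining cases Lemma 1 applies.

*Removing exceptional data.* Put $D=k(n+2)$. Choose an open semialgebraic set $\mathcal G$ of parameters, with null complement, on which the conclusions of Lemma 1 hold. When $N>2k$, also require that (11) holds, that the directions are distinct, and that all $a_{i\beta}$ are nonzero.

The image $Y$ of $\Psi$ has dimension $D$. Let $Y^\circ$ consist of the points near which $Y$ is a smooth $D$-dimensional submanifold, with the closure of $\Psi(\mathcal G^c)$ removed. Then $\dim(Y\setminus Y^\circ)<D$. Since $\Psi$ is an immersion on $\mathcal G$, almost every $x$ satisfies $\Psi(x)\in Y^\circ$. Fix such an $x=(v,a)$. Every decomposition of $\Psi(x)$ lies in $\mathcal G$.

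*Part (ii).* The map $\Psi$ is an immersion at each decomposition. The decompositions thus form a discrete semialgebraic set, which is finite.

*Part (i).* Let $x'=(w,a')$ be a decomposition of $\Psi(x)$. Near both $x$ and $x'$, the map $\Psi$ is a diffeomorphism onto a neighborhood of $\Psi(x)$ in $Y$.

For $\tau\in\mathbb R^k$ near $(1,\dots,1)$, let $x_\tau$ be obtained from $x$ by multiplying all coefficients of fiber $i$ by $\tau_i$. This leaves the solutions of (8) unchanged, so $\Lambda(x_\tau)=\Lambda(x)$. There is a continuous family $x'_\tau=(w(\tau),a'(\tau))$ through $x'$ with $\Psi(x'_\tau)=\Psi(x_\tau)$. Both differentials have the tangent space of $Y$ as their image. Therefore

$$\Lambda(x'_\tau)=\Lambda(x_\tau)=\Lambda(x)=\Lambda(x').$$

By (8), each $w_j(\tau)$ is a common zero of all components of elements of $\Lambda(x')$. By Lemma 1(b), $w_j$ is an isolated common zero. Hence $w(\tau)=w$ for $\tau$ near $(1,\dots,1)$, and

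$$\sum_i\tau_ia_{iL1}Z_L(v_i)\in\operatorname{span}_jZ_L(w_j)$$

for all such $\tau$. Every $Z_L(v_i)$ consequently belongs to this span. Applying (11) to $w$ gives $\{v_i\}=\{w_j\}$. ∎

### D. Proof of Theorem 2

Suppose the conclusion fails on a set of directions of positive measure. Subtracting two different representations gives a relation

$$\sum_{j=1}^rc_jZ_L(u_j)=0 \tag{12}$$

with $r\ge1$, distinct axes $u_j$, and nonzero $c_j$.

Let $p$ of the $u_j$ be true directions. Every true direction missing from the second representation occurs in (12). The second representation has at most $k$ terms, so it has no more new directions than missing ones. Hence $r\le2p\le2k$.

There are finitely many choices of $r$ and of the indices of the true directions involved. For one choice, the semialgebraic set of relations $(u,c)$ projects onto a subset of $\mathbb P^p$ of positive measure. The set is also invariant under scaling $c$. Its dimension is therefore at least $2p+1\ge r+1$.

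Take a point on a smooth piece of this dimension. The tangent space of that piece lies in the kernel of the differential of $(u,c)\mapsto\sum_j c_jZ_L(u_j)$, whose domain has dimension $3r$. By Section A, the complexified image of the differential corresponds to

$$V=\sum_{j=1}^r q_{u_j}^{L-1}\cdot\{\text{polynomials of degree at most }2\}.$$

Writing $\rho=\dim V$ and $\delta=3r-\rho$, we have $\delta\ge r+1$.

We now bound $\delta$ from above. Regard $V$ as a space of binary forms of degree $2L$. At each $z\in\mathbb{CP}^1$, its nonzero elements have $\rho$ distinct vanishing orders $o_0(z)<\dots<o_{\rho-1}(z)$. Counting the zeros of the Wronskian gives the Plücker formula

$$\sum_z\sum_{j=0}^{\rho-1}\big(o_j(z)-j\big)=\rho(2L+1-\rho).$$

For a real axis $u$, the roots of $q_u$ correspond to the two null lines spanned by $\xi_1\pm\mathrm i\xi_2$, where $\xi_1,\xi_2$ is an orthonormal basis of $u^\perp$. Either line determines $u$. The quadratics $q_{u_j}$ thus have $2r$ distinct roots in total.

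At each root, the orders $L-1$, $L$, and $L+1$ all occur in $V$. The remaining orders sum to at least $0+1+\dots+(\rho-4)$. Each root therefore contributes at least $3(L+2-\rho)$ to the Plücker sum, and all other contributions are nonnegative. It follows that

$$6r(L+2-\rho)\le\rho(2L+1-\rho),$$

or equivalently

$$\delta(2L+1+\delta)\le9r(r-1).$$

Since $\delta\ge r+1$, this gives $2L+r+2<9r$. Hence $L<4r\le8k$, a contradiction. ∎

### E. Proof of Theorem 3

Write $Z=Z_L$. The letters $c$ and $C$ denote positive absolute constants. We may assume that $k\log L/L$ is below a small absolute constant, since otherwise the probability bound is vacuous. We will construct $h\in H_L$ with

$$h(v_i)=1\ \text{ for all }i,\qquad h\le1-\omega/12,\qquad\|h\|\le2\sqrt k . \tag{13}$$

*Step 1: Kernel estimates.* We use two classical facts [19]. First, $P_L(\cos\theta)$ is a convex combination of the functions $\cos j\theta$ with $|j|\le L$, and the mean of $j^2$ is $L(L+1)/2$. Second, $|P_L(\cos\theta)|\le(2/(\pi L\sin\theta))^{1/2}$. These imply

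$$0\le P_L(\cos\theta)\le1-\frac{L^2\theta^2}6\quad\Big(0\le\theta\le\frac1L\Big),\qquad |P_L(\cos\theta)|\le\frac56\quad\Big(\frac1L\le\theta\le\frac\pi2\Big). \tag{14}$$

Let $\partial$ denote $1/L$ times differentiation along a unit-speed geodesic. The generator of a unit-speed rotation has norm $L$ on $H_L$, so $\|\partial^pZ(x)\|\le1$.

For $f\in H_L$ and $p\le2$, the interior elliptic estimate at scale $1/L$ gives $|\partial^pf(x)|\le C\sup_{d(x,x')\le1/L}|f(x')|$. Applying it in each variable of $P_L(x\cdot x')$ yields

$$|\langle\partial^pZ(x),\partial^{p'}Z(x')\rangle|\le C\,(1+L\,d(x,x'))^{-1/2},\qquad p,p'\le2 . \tag{15}$$

*Step 2: A well-conditioned interpolation system.* Draw independent copies $v'_1,\dots,v'_k$ of the directions. In this proof put $n=2k$, and call the combined points $u_1,\dots,u_n$. Define

$$M=\max_j\sum_{i\ne j}\frac1{1+L\,d(u_i,u_j)} .$$

We claim that $\mathbb EM\le Cn/L$. The variables $X_{ij}=1/d(u_i,u_j)$ satisfy $\Pr(X_{ij}>t)\le t^{-2}$. Thus $\mathbb E\sum_{i,j:\,i\ne j}(X_{ij}-n)_+\le n$.

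For fixed $j$, the variables $\min(X_{ij},n)$ are independent, by rotation invariance. Their first, second, and fourth moments are at most $2$, $C\log n$, and $Cn^2$. Their centered sum therefore has fourth moment at most $Cn^3$. The expected maximum of the $n$ centered sums is at most $(n\cdot Cn^3)^{1/4}\le Cn$. This proves the claim.

Give each $u_j$ an independent uniformly random orthonormal tangent frame. Let $\Phi_j:\mathbb R^3\to H_L$ have as columns $Z(u_j)$ and its two derivatives along the frame, normalized to unit length. These three columns are orthonormal. Put $\Phi=[\Phi_1\ \cdots\ \Phi_n]$ and $G=\Phi^*\Phi$.

We use [20, Theorem 5.62], rescaled to unit vectors. If $z_1,\dots,z_n$ are independent unit vectors in $\mathbb R^Q$, with $2\le n\le Q$ and $\mathbb Ez_jz_j^{\mathsf T}=I/Q$, then their Gram matrix $G_0$ satisfies

$$\mathbb E\|G_0-I\|\le C\Big(\log n\cdot\mathbb E\max_j\sum_{i\ne j}\langle z_i,z_j\rangle^2\Big)^{1/2}.$$

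Select one column from each $\Phi_j$. Each selected column is a uniformly random rotation of a fixed unit vector. Since $H_L$ is irreducible, the hypotheses hold with $Q=2L+1$. By (15), the resulting bound is at most $C(\log n\cdot\mathbb EM)^{1/2}$.

The diagonal blocks of $G-I$ vanish. Hence $G-I$ is nine times the average of the matrices $G_0-I$, padded with zeros, over all $3^n$ selections. This gives $\mathbb E\|G-I\|\le C\sqrt{k\log L/L}$. For a small absolute constant $c_1$ chosen below, Markov's inequality shows that

$$\|G-I\|\le\tfrac12,\qquad M\le c_1/\log L<\tfrac13 \tag{16}$$

with probability at least $1-C\sqrt{k\log L/L}$.

*Step 3: The certificate.* Assume (16). Put $\zeta_j=1$ at the true directions and $\zeta_j=-1$ at the copies. Let $\zeta\in\mathbb R^{3n}$ have blocks $(\zeta_j,0,0)$, and set

$$h=\Phi G^{-1}\zeta .$$

Then $h(u_j)=\zeta_j$, $\nabla h(u_j)=0$, and $\|h\|^2=\zeta^{\mathsf T}G^{-1}\zeta\le4k$.

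Condition on the unordered pairs $\{v_i,v'_i\}$ with their frames. This determines the event (16). Within each pair, either point is equally likely to be the true one, independently across pairs.

Let $\Omega_j$ be the Voronoi cell of $u_j$, and put

$$r_j=h-\zeta_jZ(u_j)=(I-\Phi_j\Phi_j^*)h .$$

Fix $x\in\Omega_j$, a geodesic through $x$, and $p\in\{0,2\}$. With $W=(I-\Phi_j\Phi_j^*)\,\partial^pZ(x)$, we have

$$\partial^pr_j(x)=\langle h,W\rangle=\zeta^{\mathsf T}G^{-1}\Phi^*W .$$

Here $\Phi_j^*W=0$. For $i\ne j$ we have $d(x,u_i)\ge d(u_j,u_i)/2$, so (15) gives

$$\|\Phi_i^*W\|\le\|\Phi_i^*\partial^pZ(x)\|+\|\Phi_i^*\Phi_j\|\le C\,(1+L\,d(u_i,u_j))^{-1/2}.$$

Thus $\|G^{-1}\Phi^*W\|^2\le CM$. Hoeffding's inequality for the $k$ independent signs yields

$$\Pr\big(|\partial^pr_j(x)|>1/24\big)\le2e^{-c/M}\le2L^{-c/c_1}.$$

The vector $\partial^pZ(x)$ is a rotation of a fixed vector of norm at most one, and it is $L$-Lipschitz in that rotation. Also $\|r_j\|\le2\sqrt k\le2\sqrt L$. For each cell, take a net of mesh $1/(100L^2)$ in the relevant subset of $SO(3)$. Passing to the nearest net point changes $\partial^pr_j(x)$ by less than $1/24$.

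The nets have at most $CL^7$ points in total. Choose $c_1$ so that $c/c_1\ge8$. With conditional probability at least $1-C/L$, both $|r_j|$ and $|\partial^2r_j|$ are then at most $1/12$ throughout $\Omega_j$, for every $j$ and every geodesic.

The function $r_j$ and its gradient vanish at $u_j$. The cell $\Omega_j$ contains a shortest geodesic from $u_j$ to each of its points. Taylor's formula therefore gives

$$|r_j(x)|\le\tfrac1{12}\min\{1,L^2d(x,u_j)^2\},\qquad x\in\Omega_j .$$

By (14), in the cell of a true direction we have $h\le1-\omega/6+\omega/12$. In the cell of a copy we have $h\le5/6+1/12\le1-\omega/12$. This proves (13).

*Step 4: Recovery.* The measure $\mu_0$ is feasible for (4). In the grid version, moving each atom to its nearest grid point gives a feasible measure of the same mass, because $Z$ is $L$-Lipschitz. In both cases a minimizer satisfies

$$\mu(\mathbb P)\le\mu_0(\mathbb P),\qquad\|\mathcal A\mu-\mathcal A\mu_0\|\le2\varepsilon .$$

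Using (13),

$$\frac1{12}\int\omega\,d\mu\le\mu(\mathbb P)-\int h\,d\mu\le\langle h,\mathcal A\mu_0-\mathcal A\mu\rangle\le4\sqrt k\,\varepsilon .$$

This is the first bound in (6).

Since $M<1/3$, the caps $B_i$ are disjoint. Apply $\Phi G^{-1}$ to a coordinate vector to obtain $h_i\in H_L$ with $h_i(v_j)=\delta_{ij}$, $\nabla h_i(v_j)=0$, and $\|h_i\|\le\sqrt2$. Both $|h_i|$ and $|\partial^2h_i|$ are at most $\sqrt2$. Taylor's formula inside the caps, and the uniform bound outside them, give $|h_i-\mathbf 1_{B_i}|\le\sqrt2\,\omega$. Hence

$$|\mu(B_i)-a_i|\le\sqrt2\int\omega\,d\mu+2\sqrt2\,\varepsilon\le71\sqrt k\,\varepsilon .$$

When $\varepsilon=0$, the two bounds force $\mu=\mu_0$. The event constructed above does not involve the weights, $y$, or $\varepsilon$, so the conclusion holds for all of them simultaneously. ∎

### F. Tensor Response Function Groups

**Lemma 2.** *Every nonzero profile (3) satisfies $(-1)^{\ell/2}a_{i\ell s}>0$ for all even $\ell$. Moreover, fix $\lambda_\parallel$ and a nonempty open interval of radial diffusivities in $(0,\lambda_\parallel)$. Finitely many RFs with radial diffusivities in this interval have coefficient vectors that span the space $\mathbb R^{mL/2}$ indexed by the channels.*

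**Proof.** For $\kappa>0$, termwise integration gives the classical formula

$$\int_{-1}^1e^{-\kappa t^2}P_\ell(t)\,dt=(-\kappa)^{\ell/2}\,\frac{\Gamma(\frac{\ell+1}2)}{\Gamma(\ell+\frac32)}\ {}_1F_1\!\left(\tfrac{\ell+1}2;\ \ell+\tfrac32;\ -\kappa\right).$$

The last factor is positive by Euler's integral representation. This proves the first claim.

Suppose a linear functional annihilates the coefficient vectors of all RFs in the given interval. Represent it by even polynomials $Q_1,\dots,Q_m$, one for each shell. With $\Delta=\lambda_\parallel-\lambda_\perp$,

$$\sum_{s=1}^m e^{-b_s\lambda_\parallel}\int_0^1e^{\Delta b_s(1-t^2)}Q_s(t)\,dt=0$$

on an interval of values of $\Delta$, and hence for all $\Delta$ by analyticity. The left side is the Laplace transform of a sum of measures supported on the intervals $[0,b_s]$. That sum must vanish.

Only the last measure contributes on $(b_{m-1},b_m)$, where $b_0=0$. Thus $Q_m=0$, and repeating the argument gives $Q_s=0$ for every $s$. The coefficient vectors therefore span the whole space, and a finite subset already does. ∎

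For such an RFG, the map from $(f_{ij})$ to $(a_{i\ell s})$ is linear and onto. Theorem 1 thus holds for almost all directions and positive volume fractions. In part (iii), a sufficiently short piece of the curve of decompositions can be realized with positive volume fractions in the same RFG.
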